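# Minimax Gain and Optimal Error Tails Coincide for Finite Sets of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strictly causal state estimation for a linear time-invariant system that belongs to a known finite set. Let $\gamma^\star$ be the smallest gain from disturbance energy to pointwise error that is achievable on all horizons. This guarantee becomes empty when disturbances persist, and the known minimax and Bayesian estimators can have unbounded errors under bounded noise. We prove that $\gamma^\star$ is nevertheless the infimum of the sub-Gaussian error-tail constants achievable uniformly in time, whether the noise is white Gaussian with known covariance or merely sub-Gaussian. If $\gamma^\star$ is finite and $\gamma>\gamma^\star$, a single finite-dimensional estimator attains both the minimax level $\gamma$ and the tail constant $\gamma$. It also has bounded error under bounded noise and, under Gaussian noise, stays within a prescribed tolerance of the Bayes risk at every time. The construction replaces accumulated residual energies by energies stored in lossless filters.

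## 1 Introduction

A multiple-model estimator runs one Kalman filter per candidate model and combines their estimates. The Bayesian, minimum-energy and minimax versions all judge a model by the accumulated energy of its residuals.

The Bayesian estimator is optimal in mean square when the noise has the assumed Gaussian law. The minimax estimator of Kjellqvist and Rantzer [2] needs no law, and Kjellqvist [1] showed how to bound its performance level in advance. That level, however, multiplies the norm of the entire disturbance history. Under ordinary sensor noise the resulting error bound grows like the square root of time, and Section 4 shows that the error itself can grow at this rate.

We therefore ask what the minimax level guarantees when the noise never stops, and how much one loses by designing for the worst case when the statistics are known.

### 1.1 Contributions

We work in the setting of [1], with stationary Kalman filters, and write $\gamma^\star$ for the supremum of the optimal levels over all horizons. Suppose that there are $M$ models with $n$ states each and that $\gamma^\star<\infty$. For every integer $k\ge2$ we construct an estimator such that, at each time $N$ and under any sub-Gaussian disturbance,

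$$
|x_N-\hat x_N|\le\sqrt{\tfrac{k}{k-1}}\;\gamma^\star\Big(\sqrt{n(k+1)}+\sqrt{2(k-1)\log M}+\sqrt{2\log(1/\delta)}\Big)
$$

with probability at least $1-\delta$. The noise may be colored and the models may be unstable. The dynamics enter the bound only through $\gamma^\star$. The estimator consists of stable linear filters with at most $nM+nkM^k$ states, followed by a convex program. We also prove the following.

- No estimator has a time-uniform tail constant below $\gamma^\star$, even under white Gaussian noise with known covariance.
- Any given estimator, including the Bayesian one, can be corrected so that it attains any level and tail constant above $\gamma^\star$. The increase in mean-square error can be made arbitrarily small, uniformly in time, at the price of a larger constant offset in the bounds.
- For arbitrary, possibly infinite, model sets with $\gamma^\star<\infty$, a nonrecursive estimator attains exactly $\gamma^\star$ with an offset of order $\sqrt{\log N}$. The orders $\sqrt{\log M}$ and $\sqrt{\log N}$ cannot be improved in general.

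### 1.2 Background

The Bayesian estimator goes back to Magill [3], and its convergence under the assumed statistics is treated in [4]. Hassani et al. [5] studied minimum-energy selection. Kunisch and Schröder [7] recently bounded the errors of deterministic filter combinations on finite intervals. Supervisory control commonly discounts old residuals [6]. Under white noise, a discounted energy has mean proportional to the memory length, so bounds based on it depend on the time constants of the problem.

The closest statistical results concern a fixed signal observed in noise. Donoho [8] related worst-case recovery of a linear functional on a convex set to its Gaussian minimax risk. Cai and Low [9] and Juditsky and Nemirovski [10] treated scalar functionals on finite unions of convex sets by combining affine estimators designed for pairs. Vector estimation is treated in [11], with optimality up to constant factors and a logarithmic increase in sample size. Here we obtain the exact tail constant for a vector state, with one recursive estimator for all horizons and confidence levels.

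Several of our tools are borrowed. The least energy needed to reach a state is Willems' required supply [12]. The correspondence between shift-invariant subspaces and lossless filters underlies rational orthogonal bases [13]. We use Maurey's sampling argument [14], and we intersect confidence sets in the spirit of Lepski [15]. Hassibi and Kailath [16] corrected a least-squares estimate to satisfy a worst-case constraint in adaptive filtering. Logarithmic costs of adapting to an unknown linear recurrence appear in [17].

### 1.3 Outline

Section 2 fixes notation and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The proofs of the main results and the computation of the filters are in the appendix.

## 2 Notation

We write $|x|$ for the Euclidean or $\ell_2$ norm, $|x|_A^2=x^\top Ax$, and $A^+$ for the pseudoinverse. A matrix is *stable* if its eigenvalues lie in the open unit disc. Block-diagonal matrices are denoted by $\operatorname{BDiag}$.

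For a finitely supported probability vector $\theta$ and points $x_i$, let $\operatorname{Var}_\theta(x)=\min_\xi\sum_i\theta_i|x_i-\xi|^2$. The minimizer is $\sum_i\theta_ix_i$.

A random vector $d$ is *sub-Gaussian* if $\mathbb E\,e^{a^\top d}\le e^{|a|^2/2}$ for all $a$. Its entries need not be independent. Estimators in probabilistic statements are Borel measurable.

## 3 Performance limits under persistent disturbances

### 3.1 Problem statement

Consider

$$
x_{t+1}=F_ix_t+w_t,\qquad y_t=H_ix_t+v_t,\tag{1}
$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The active model $i$ is fixed and unknown. There are $M<\infty$ models, except in Theorems 2 and 4, which allow any model set. Each pair $(F_i,H_i)$ is detectable and comes with positive definite weights $Q_i$ and $R_i$. Let $P_i\succ0$ be the stabilizing solution of

$$
P_i=Q_i+F_iP_iF_i^\top-K_i\tilde R_iK_i^\top,\qquad
\tilde R_i=R_i+H_iP_iH_i^\top,\qquad
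K_i=F_iP_iH_i^\top\tilde R_i^{-1}.
$$

For a horizon $N\ge1$, the normalized disturbance is

$$
d=\big(P_i^{-1/2}x_0,\ Q_i^{-1/2}w_0,\ R_i^{-1/2}v_0,\ \dots,\ Q_i^{-1/2}w_{N-1},\ R_i^{-1/2}v_{N-1}\big).
$$

An estimator computes $\hat x_N=\mu(y)$ from the record $y=(y_0,\dots,y_{N-1})$. It *attains the level* $\gamma$ at time $N$ if

$$
\sup_{i,d}\big\{|x_N-\hat x_N|^2-\gamma^2|d|^2\big\}<\infty.\tag{2}
$$

Let $\gamma_N^\star$ be the infimum of the attainable levels, and put $\gamma^\star=\sup_N\gamma_N^\star$. This is the problem of [1] with zero initial estimates. For finite $M$, other initial estimates shift $d$ by a bounded vector and leave $\gamma_N^\star$ unchanged.

An estimator has *tail constant* $\gamma$ for a class of disturbance laws if there is a constant $b$ such that

$$
\mathbb P\big(|x_N-\hat x_N|>b+\gamma r\big)\le e^{-r^2/2}\tag{3}
$$

for all $r\ge0$, all $N$, all models and all laws in the class. Standard Gaussian $d$ corresponds to the classical assumptions behind the Bayesian estimator.

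Our positive results assume $\gamma^\star<\infty$. This is a detectability condition, and it holds whenever a convergent observer exists at all.

**Proposition 1.** *For a finite model set, $\gamma^\star<\infty$ if and only if any two disturbance-free trajectories with identical outputs, from any two models, converge to each other.*

### 3.2 Forward Recursions

The Kalman estimates, normalized residuals and residual energies are

$$
\begin{aligned}
\breve x_{t+1,i}&=F_i\breve x_{t,i}+K_i(y_t-H_i\breve x_{t,i}),\qquad \breve x_{0,i}=0,\\
\nu_{t,i}&=\tilde R_i^{-1/2}(y_t-H_i\breve x_{t,i}),\qquad c_{N,i}=\sum_{t<N}|\nu_{t,i}|^2 .
\end{aligned}
$$

When model $i$ is active, consider the linear map

$$
U_id=\big(P_i^{-1/2}(x_N-\breve x_{N,i}),\ \nu_{0,i},\dots,\nu_{N-1,i}\big).\tag{4}
$$

By the innovations property [4], it sends standard Gaussian vectors to standard Gaussian vectors, so $U_iU_i^\top=I$. The right side of (4) is an invertible linear function of $(x_N,y)$. Consequently

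$$
V_i(x,y)=|x-\breve x_{N,i}|^2_{P_i^{-1}}+c_{N,i}\tag{5}
$$

is the least value of $|d|^2$ that produces the record $y$ and the state $x_N=x$. For standard Gaussian $d$, the density of $(x_N,y)$ is proportional to $e^{-V_i/2}$.

If $\gamma^2I\succ P_i$, completing the square gives

$$
\max_x\big\{|x-\xi|^2-\gamma^2|x-\breve x_{N,i}|^2_{P_i^{-1}}\big\}
=\gamma^2|\xi-\breve x_{N,i}|^2_{(\gamma^2I-P_i)^{-1}}.\tag{6}
$$

Accordingly, the minimax estimate of [1, 2] is

$$
\arg\min_\xi\max_i\big\{|\xi-\breve x_{N,i}|^2_{(\gamma^2I-P_i)^{-1}}-c_{N,i}\big\}.\tag{7}
$$

### 3.3 Lossless Recursions

Most of the energy $c_{N,i}$ has no bearing on how far apart the filters are at time $N$. We extract the part that does.

A *lossless filter* is a recursion

$$
\zeta_{t+1}=A\zeta_t+B\nu_t,\qquad \zeta_0=0,\qquad AA^\top+BB^\top=I,\qquad A\text{ stable}.
$$

It is the state equation of an all-pass system. Its *stored energy* satisfies $|\zeta_N|^2\le\sum_{t<N}|\nu_t|^2$. We allow order zero, with stored energy zero.

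**Proposition 2 (Compression).** *Let $\theta$ be a probability vector supported on at most $k$ models. For each $i$ in its support there is a lossless filter of order at most $nk$, with input $\nu_{t,i}$ and state $\zeta^\theta_{t,i}$, such that for every $N$ and $y$,*

$$
\inf_{N',\,y'}\ \sum_i\theta_i\,c_{N',i}(y')\ \le\ \sum_i\theta_i\,|\zeta^\theta_{N,i}|^2 .\tag{8}
$$

*The infimum is over records $y'$ of any length $N'$ such that $\breve x_{N',i}(y')=\breve x_{N,i}(y)$ for all $i$ in the support.*

Appendix B obtains these filters from one algebraic Riccati equation for each $\theta$.

Fix $k\ge2$, and let $\Theta_k$ consist of the probability vectors whose entries are multiples of $1/k$. Define

$$
\begin{gathered}
s_{N,i}=\max_{\theta\in\Theta_k,\ \theta_i>0}|\zeta^\theta_{N,i}|^2,\qquad
\tilde V_i(x)=|x-\breve x_{N,i}|^2_{P_i^{-1}}+s_{N,i},\\
g_k=\sqrt{\tfrac{k}{k-1}}\,\gamma^\star,\qquad
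b_k=\sqrt{n(k+1)}+\sqrt{2(k-1)\log M}.
\end{gathered}
$$

For $\kappa\ge0$, the admissible estimates form the compact convex set

$$
\mathcal X_N(\gamma,\kappa)=\big\{\xi:\ |x-\xi|^2\le\gamma^2(\tilde V_i(x)+\kappa)\ \text{ for all }x\text{ and }i\big\}.\tag{9}
$$

If $\gamma^2I\succ P_i$ for all $i$, then by (6) this is the intersection of the $M$ ellipsoids

$$
|\xi-\breve x_{N,i}|^2_{(\gamma^2I-P_i)^{-1}}\le s_{N,i}+\kappa .
$$

Finally, put $\rho_N=\tilde V_i(x_N)^{1/2}$, where $i$ is the active model.

**Theorem 1 (Sufficient Condition).** *Let $M<\infty$, $\gamma^\star<\infty$, $\gamma\ge g_k$ and $\kappa\ge0$. Then $\mathcal X_N(\gamma,\kappa)$ is nonempty for every $N$ and every record, and each of its points $\hat x_N$ satisfies*

$$
|x_N-\hat x_N|^2\le\gamma^2(\rho_N^2+\kappa).\tag{10}
$$

*Moreover:*

*(a) $\rho_N\le|d|$.*

*(b) There are $C<\infty$ and $\lambda\in(0,1)$, depending only on $k$ and the model set, such that*

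$$
\rho_N\le C\Big(\lambda^N|x_0|+\sum_{t<N}\lambda^{N-1-t}(|w_t|+|v_t|)\Big).
$$

*(c) If $d$ is sub-Gaussian, then $\mathbb P(\rho_N>b_k+r)\le e^{-r^2/2}$ for all $r\ge0$.*

**Remark 1.** One admissible estimate is (7) with $s_{N,i}$ in place of $c_{N,i}$. Knowledge of $\gamma^\star$ can be avoided by using, at each time, the smallest $\gamma$ for which $\mathcal X_N(\gamma,0)$ is nonempty.

**Remark 2.** The quantity $\rho_N$ is a seminorm of $d$. If $d=\sigma d'+d''$ with $\sigma>0$, $d'$ sub-Gaussian and $d''$ arbitrary, then $\rho_N\le\sigma(b_k+r)+|d''|$ with probability at least $1-e^{-r^2/2}$. The estimator does not need to know $\sigma$.

The next theorem shows that knowing the noise law cannot improve the tail constant.

**Theorem 2 (Necessary Condition).** *Take any model set, a horizon $N$ and $\gamma>0$, and let $d$ be standard Gaussian. If an estimator satisfies*

$$
\limsup_{r\to\infty}\ r^{-2}\log\mathbb P\big(|x_N-\hat x_N|>r\big)\le-\frac1{2\gamma^2}
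$$

*under every model, then $\gamma\ge\gamma_N^\star$.*

For suitable $\kappa>0$, the set (9) is also a confidence set. It can therefore be used to correct any other estimator.

**Theorem 3 (Projection).** *Let $M<\infty$, $\gamma^\star<\infty$, $\varepsilon>0$ and $r\ge0$. Put*

$$
\gamma=\sqrt{1+\varepsilon}\,g_k,\qquad \kappa=(b_k+r)^2/\varepsilon .
$$

*Let $\tilde x_N$ be any estimator and $\hat x_N$ its Euclidean projection onto $\mathcal X_N(\gamma,\kappa)$. For every $N$, every model and every sub-Gaussian $d$,*

$$
\mathbb P\big(x_N\in\mathcal X_N(\gamma,\kappa)\big)\ge1-e^{-r^2/2},
$$

$$
\mathbb E|x_N-\hat x_N|^2\le\mathbb E|x_N-\tilde x_N|^2+\gamma^2(1+\varepsilon^{-1})(b_k+r+2)^2e^{-r^2/2}.
$$

Together, the three theorems give our main result.

**Corollary 1 (Coincidence of the limits).** *For a finite model set, the following are equal in $(0,\infty]$:*

- *the minimax level $\gamma^\star$;*
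- *the infimum of the tail constants achievable for standard Gaussian $d$;*
- *the infimum of the tail constants achievable for the class of all sub-Gaussian $d$.*

*If $\gamma^\star<\gamma$ and $\eta>0$, then for any prior on the models there is one finite-dimensional estimator with all of the following properties:*

1. *It attains the level $\gamma$, with the supremum in (2) bounded uniformly in $N$.*
2. *It has tail constant $\gamma$ for all sub-Gaussian disturbances.*
3. *Its error is bounded whenever $w$ and $v$ are bounded.*
4. *For standard Gaussian $d$, its mean-square error exceeds that of the Bayesian conditional mean by at most $\eta$, at every time and under every model.*

### 3.4 Infinite Model Sets

If we allow a slowly growing offset, the number of models no longer matters and the constant $\gamma^\star$ is attained exactly.

**Theorem 4 (Arbitrary model sets).** *Take any model set with $\gamma^\star<\infty$. Redefine $s_{N,i}$ as the supremum of the energy stored at time $N$ over all lossless filters of order at most $n(n+1)$ driven by $\nu_{t,i}$. Then $\mathcal X_N(\gamma^\star,0)$ is nonempty. Its point of least norm satisfies $|x_N-\hat x_N|\le\gamma^\star|d|$ and, for sub-Gaussian $d$ and $r\ge0$,*

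$$
\mathbb P\Big(|x_N-\hat x_N|>\gamma^\star\big(C_0\,n\sqrt{m\log(2nmN)}+r\big)\Big)\le e^{-r^2/2},
$$

*where $C_0$ is an absolute constant.*

## 4 Examples

**Accumulated energies cause bursts.** Take two scalar models with $F_1=2$, $F_2=0$ and $H_i=Q_i=R_i=1$. The estimate $2y_{N-1}$ shows that $\gamma^\star\le3$. We have $\breve x_{t,2}=0$, $\tilde R_2=2$ and $\tilde R_1=3+\sqrt5$.

Let model 1 be active with $x_0=0$. Let all $v_t$ and a single $w_T$ be independent random signs, and let the other $w_t$ vanish. This disturbance is both bounded and sub-Gaussian. After time $T+1$ the state doubles at each step. For fixed $\alpha>0$ and large $T$, there is therefore an $N=T+O(\log T)$ with $\alpha\sqrt T\le|x_N|\le2\alpha\sqrt T$.

The filter from $y$ to $\nu_1$ has squared frequency response $1-(6-4\cos\omega)^{-1}$, whose mean is $1-1/\sqrt{20}>0.77$. By the law of large numbers,

$$
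c_{N,1}=(1-1/\sqrt{20})\,T+o(T)\ \text{ in probability},\qquad c_{N,2}=N/2+O(x_N^2).
$$

For small $\alpha$, it follows that $c_{N,1}-c_{N,2}\ge T/4$ with probability tending to one. Also, $\breve x_{N,1}=x_N+O(1)$.

On this event minimum-energy selection returns $0$. So does (7), for any fixed $\gamma^2>P_1$ and small enough $\alpha$. The Bayesian estimator with a positive prior gives model 1 a weight of $O(e^{-T/8})$. All three make an error of order $\sqrt T$. The estimators of Theorem 1 have errors bounded independently of $T$.

**The logarithms are necessary.** An oscillation of unknown frequency stays hidden in noise until it crosses a threshold, an effect familiar from [20]. This leads to the following lower bound.

**Proposition 3.** *For every sufficiently large $N$ there is a set of $M=N$ models with $n=m=2$ and $\gamma^\star\le3$ that has the following property. For standard Gaussian $d$, every estimator satisfies*

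$$
\mathbb P\big(|x_N-\hat x_N|\ge\tfrac1{11}\sqrt{\log N}\big)\ge\tfrac16
$$

*under at least one model.*

Thus neither $\sqrt{\log M}$ in Theorem 1 nor $\sqrt{\log N}$ in Theorem 4 can be replaced by a function of smaller order.

## 5 Conclusions

For a finite model set, the minimax level is also the limit on time-uniform sub-Gaussian error tails, and knowing the Gaussian noise law does not lower it. Any upper bound on the level that holds for all horizons thus gives explicit error bounds under persistent noise.

When the level is finite, it can be approached by judging models through stored residual energy. The resulting set of estimates has enough room to preserve Bayesian mean-square performance up to any prescribed tolerance.

### 5.1 Future Work

The filter bank has at most $nM+2nM^2$ states for $k=2$, but our bound on its size is exponential in $k$. We do not know whether polynomial size in $M$ and $k$ is possible. The offset $b_k$ also grows with $k$, and it remains open whether (3) can always be achieved with $\gamma=\gamma^\star$ for a finite model set. A recursive version of Theorem 4 would be useful for continuously parameterized models.

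## Appendix

## A Proofs

### A.1 Proof strategy

A finite minimax level bounds the spread of the states that can explain one record by their average energy. For given states, the record enters that inequality only through the filter states and the residual energies. We may therefore substitute the cheapest record that leads to the same filter states.

Proposition 2 bounds the cost of that record by stored energies, each depending on the residuals of one model only. Convexity then produces a common estimate. Its error is controlled by a few low-dimensional projections of the true disturbance.

### A.2 Proof of Proposition 2

Only the models in the support of $\theta$ are involved. Write a record with its newest sample first, as the finitely supported sequence

$$
y=(y_{N-1},\dots,y_0,0,0,\dots).
$$

The trailing zeros have no effect because the filters start at rest. Let $z(y)$ be the stacked vector of the estimates $\breve x_{N,i}$. Order each residual sequence $\nu_i$ in the same way, and let $h(y)\in\ell_2$ have the blocks $\sqrt{\theta_i}\,\nu_i$. Both $z$ and $h$ are linear in $y$. Define

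$$
\mathcal H=\overline{\{h(y)\}},\qquad
\mathcal H_0=\overline{\{h(y):z(y)=0\}},\qquad
\mathcal K=\mathcal H\cap\mathcal H_0^\perp,
$$

and let $\Pi$ be the orthogonal projection onto $\mathcal K$. The left side of (8) equals

$$
\operatorname{dist}(h(y),\mathcal H_0)^2=|\Pi h(y)|^2 .
$$

The map $y\mapsto\Pi h(y)$ vanishes when $z(y)=0$, so its range has dimension at most $nk$. That range is dense in $\mathcal K$. Hence $\dim\mathcal K\le nk$.

Let $\mathsf S$ insert a zero at the front of a sequence, so that $\mathsf S^*$ deletes the first entry. Causality gives $\mathsf S^*h(y)=h(\mathsf S^*y)$, and therefore $\mathsf S^*\mathcal H\subset\mathcal H$. If $z(y)=0$, a further zero measurement produces zero residuals and leaves the filters at zero. Therefore $\mathsf S\mathcal H_0\subset\mathcal H_0$. The two inclusions imply $\mathsf S^*\mathcal K\subset\mathcal K$.

Let $\mathcal K_i$ consist of the $i$th blocks of the elements of $\mathcal K$, and let $\Pi_i$ be the orthogonal projection onto it. This space is invariant under $\mathsf S^*$ and has dimension at most $nk$. Since $\mathcal K\subset\bigoplus_i\mathcal K_i$,

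$$
|\Pi h(y)|^2\le\sum_i\theta_i|\Pi_i\nu_i|^2 .
$$

It remains to realize $\Pi_i$ by a filter. Choose an isometry $O$ from a Euclidean space onto $\mathcal K_i$, and define $A$ and $B$ by

$$
\mathsf S^*O=OA^\top,\qquad B^\top\xi=(O\xi)_0 .
$$

Then $(O\xi)_j=B^\top(A^\top)^j\xi$. Splitting off the first entry gives $|\xi|^2=|B^\top\xi|^2+|A^\top\xi|^2$, so $AA^\top+BB^\top=I$. The matrix $A$ is stable because $(\mathsf S^*)^jO\xi\to0$ for all $\xi$. Finally,

$$
O^*\nu_i=\sum_{j<N}A^jB\,\nu_{N-1-j,i}=\zeta^\theta_{N,i},
$$

and so $|\Pi_i\nu_i|=|\zeta^\theta_{N,i}|$. ∎

### A.3 Proof of Theorem 1

**A variance inequality.** Fix $\gamma>\gamma^\star$ and a horizon. By (2) and (5), there are $\mu$ and $J<\infty$ such that

$$
|x-\mu(y)|^2\le\gamma^2V_i(x,y)+J\qquad\text{for all }x,\ y,\ i.
$$

Apply this to $(ax_i,ay)$ for arbitrary points $x_i$, and average with weights $\theta_i$. This gives

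$$
a^2\operatorname{Var}_\theta(x)\le a^2\gamma^2\sum_i\theta_iV_i(x_i,y)+J.
$$

Letting $a\to\infty$ and then $\gamma\downarrow\gamma^\star$, we obtain

$$
\operatorname{Var}_\theta(x)\le(\gamma^\star)^2\sum_i\theta_iV_i(x_i,y).\tag{11}
$$

The same argument with $y=0$ and two points $\pm x$ in a single model gives $P_i\preceq(\gamma^\star)^2I$.

Inequality (11) holds on every horizon. Apply it to each record $y'$ in (8), keeping the points $x_i$ fixed, and take the infimum:

$$
\operatorname{Var}_\theta(x)\le(\gamma^\star)^2\sum_i\theta_i\Big(|x_i-\breve x_{N,i}|^2_{P_i^{-1}}+|\zeta^\theta_{N,i}|^2\Big).\tag{12}
$$

**Nonemptiness.** For $\gamma>\gamma^\star$ put

$$
f_i(\xi)=\max_x\big\{|x-\xi|^2-\gamma^2\tilde V_i(x)\big\}.
$$

By (6), $f_i$ is a strictly convex quadratic. Its gradient is $2(\xi-x_i)$, where $x_i$ is the unique maximizer at $\xi$.

At the minimizer $\xi^\circ$ of $\max_if_i$, zero is a convex combination of the active gradients. Thus $\xi^\circ=\sum_i\theta_ix_i$ for some $\theta$ supported on active indices. By Carathéodory's theorem, $n+1$ indices suffice. It follows that

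$$
\min_\xi\max_if_i(\xi)=\operatorname{Var}_\theta(x)-\gamma^2\sum_i\theta_i\tilde V_i(x_i).\tag{13}
$$

Draw $k$ independent indices from $\theta$, and let $\hat\theta\in\Theta_k$ be their empirical distribution. Then $\mathbb E\hat\theta=\theta$ and $\mathbb E\operatorname{Var}_{\hat\theta}(x)=(1-1/k)\operatorname{Var}_\theta(x)$. Apply (12) to $\hat\theta$, bound the stored energies by $s_{N,i}$, and take expectations:

$$
(1-1/k)\operatorname{Var}_\theta(x)\le(\gamma^\star)^2\sum_i\theta_i\tilde V_i(x_i).
$$

For $\gamma=g_k$, the value (13) is therefore nonpositive, and $\xi^\circ\in\mathcal X_N(g_k,0)$. The sets (9) increase with $\gamma$ and $\kappa$, which proves nonemptiness. Taking $x=x_N$ and the active model in (9) gives (10).

**Bounds on $\rho_N$.** Since $s_{N,i}\le c_{N,i}$, we have $\rho_N^2\le V_i(x_N,y)\le|d|^2$. This is (a).

The error $e_t=x_t-\breve x_{t,i}$ of the active filter obeys

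$$
e_{t+1}=(F_i-K_iH_i)e_t+w_t-K_iv_t,\qquad \nu_{t,i}=\tilde R_i^{-1/2}(H_ie_t+v_t).
$$

Each pair $(e_t,\zeta^\theta_{t,i})$ is thus the state of a stable linear system driven by $(w,v)$ and started at $(x_0,0)$. There are finitely many such systems, which proves (b).

Finally, $\rho_N=\max_\theta|T_\theta d|$, where $T_\theta d=(P_i^{-1/2}e_N,\zeta^\theta_{N,i})$. Each $T_\theta$ has at most $n(k+1)$ rows and, by (a), norm at most one. At most $M^{k-1}$ elements of $\Theta_k$ have $\theta_i>0$. Lemma 1 gives (c). ∎

### A.4 Proof of Theorem 2

Suppose that $\gamma<\gamma_N^\star$. For a record $y$, consider the closed balls with centers $x$ and radii $\gamma\sqrt{V_i(x,y)}$, for all $x$ and $i$. If they had a common point for every $y$, choosing such a point would attain the level $\gamma$. Hence they have no common point for some record $y^\circ$.

By compactness, finitely many of these balls already have empty intersection. Denote their centers by $z_l$, their models by $i_l$ and their radii by $\gamma u_l$, for $l=1,\dots,q$. The function

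$$
\xi\mapsto\max_l\big(|\xi-z_l|-\gamma u_l\big)
$$

is continuous, coercive and positive. It is therefore bounded below by some $\delta>0$.

Let $a>0$, and apply this bound to $\xi=\mu(y)/a$. Every $y$ with $|y-ay^\circ|\le1$ satisfies

$$
|\mu(y)-az_l|\ge a(\gamma u_l+\delta)
$$

for some $l$. One index $l$ works on a measurable subset $Y_a$ containing at least a fraction $1/q$ of the volume of this unit ball. Along a sequence $a\to\infty$ we may keep that index fixed.

On the event $\{y\in Y_a,\ |x_N-az_l|<1\}$, the error exceeds $a(\gamma u_l+\delta)-1$. Since $\sqrt{V_{i_l}}$ is a norm in $(x,y)$, it is at most $au_l+C$ on this event. Under model $i_l$, the event thus has probability at least $c\,e^{-(au_l+C)^2/2}$, with $c>0$ and $C$ independent of $a$. Therefore

$$
\limsup_{r\to\infty}r^{-2}\log\mathbb P\big(|x_N-\hat x_N|>r\big)
\ge-\frac{u_l^2}{2(\gamma u_l+\delta)^2}>-\frac1{2\gamma^2},
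$$

contrary to the hypothesis. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

The set (9) has a closed graph as a function of $y$, so the projected estimator is measurable.

Take $\xi^\circ\in\mathcal X_N(g_k,0)$. For any $x$ and $j$, the triangle inequality through $\xi^\circ$ gives

$$
|x-x_N|^2\le g_k^2\Big(\sqrt{\tilde V_j(x)}+\rho_N\Big)^2
\le(1+\varepsilon)g_k^2\big(\tilde V_j(x)+\rho_N^2/\varepsilon\big).
$$

Hence $x_N\in\mathcal X_N(\gamma,\kappa)$ whenever $\rho_N\le b_k+r$. The first claim follows from Theorem 1(c).

On this event, projection onto a convex set containing $x_N$ cannot increase the distance to $x_N$. On the complementary event $\kappa\le\rho_N^2/\varepsilon$, so (10) bounds the squared error by $\gamma^2(1+\varepsilon^{-1})\rho_N^2$. Integrating the tail gives

$$
\begin{aligned}
\mathbb E\big[\rho_N^2\,\mathbf 1\{\rho_N>b_k+r\}\big]
&\le(b_k+r)^2e^{-r^2/2}+\int_r^\infty2(b_k+u)e^{-u^2/2}\,du\\
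&\le(b_k+r+2)^2e^{-r^2/2}.
\end{aligned}
$$

This proves Theorem 3.

For the corollary, Theorem 2 shows that every tail constant for standard Gaussian $d$ is at least $\gamma^\star$. If $\gamma^\star<\infty$, Theorem 1 gives the tail constants $g_k\downarrow\gamma^\star$ for the larger class of sub-Gaussian laws. The three quantities are thus equal.

Given $\gamma>\gamma^\star$, choose $k$ and $\varepsilon$ with $\sqrt{1+\varepsilon}\,g_k=\gamma$. Choose $r$ so large that the excess in Theorem 3 is at most $\eta$. Project the Bayesian conditional mean, which is computed from the Kalman states and $M$ posterior weights. Theorem 1 gives properties 1–3, with $b=\gamma(b_k+\sqrt\kappa)$ in (3). Theorem 3 gives property 4. ∎

### A.6 Proof of Theorem 4

Fix $\gamma>\gamma^\star$ and a finite subset of the models. Choose $\theta$ in (13) with support of size at most $n+1$. Its filters have order at most $n(n+1)$, so their stored energies are bounded by the redefined $s_{N,i}$. By (12), the value (13) is nonpositive.

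The compact sets (9) with $\kappa=0$, taken over finite subsets and over $\gamma>\gamma^\star$, therefore have the finite intersection property. Their intersection is $\mathcal X_N(\gamma^\star,0)$. Each $s_{N,i}$ is a finite convex function of $y$ and hence continuous. The set thus has a closed graph, and its point of least norm is measurable. As before,

$$
|x_N-\hat x_N|\le\gamma^\star\rho_N\le\gamma^\star|d| .
$$

Put $p=n(n+1)$ and $D=p(m+1)$. For a lossless filter of order at most $p$ and a unit vector $\xi$, the sequence $(B^\top(A^\top)^j\xi)_{j<N}$ has norm at most one. By Cayley–Hamilton it lies in the cone $\mathcal R$ of Lemma 2. With the residuals ordered newest first,

$$
\sqrt{s_{N,i}}\le\sup\{\langle h,\nu_i\rangle:\ h\in\mathcal R,\ |h|=1\}.
$$

Fix $r\ge0$ and put $\delta=1/(\sqrt{mN}+r)$. Take a maximal $\delta$-separated set of unit vectors in $\mathcal R$, and let $L$ be its size. With the maximum taken over this set,

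$$
\rho_N\le\max_h\big|\big(P_i^{-1/2}e_N,\langle h,\nu_i\rangle\big)\big|+\delta|\nu_i| .
$$

Let $u=\sqrt{r^2+2\log(L+1)}$. By (4) and Lemma 1, with probability at least $1-e^{-r^2/2}$,

$$
\rho_N\le\sqrt{n+1}+u+\delta(\sqrt{mN}+u)\le r+\sqrt{n+1}+1+2(u-r).
$$

Lemma 2 and the inequality $\log(1+r)\le\log(1+D)+r/D$ give

$$
u^2\le r^2+Cr+CD\log\big(2mN(1+D)\big)
$$

for an absolute constant $C$. Hence

$$
u-r\le C/2+\sqrt{CD\log(2mN(1+D))}.
$$

Since $D\le4n^2m$, the theorem follows. ∎

## B Computation of the lossless filters

Fix $\theta$. Stacking over its support, define

$$
\begin{aligned}
\mathbf F&=\operatorname{BDiag}(F_i-K_iH_i),&\mathbf K&=\operatorname{col}(K_i),\\
\mathbf C&=\operatorname{BDiag}(\sqrt{\theta_i}\,\tilde R_i^{-1/2}H_i),&\mathbf D&=\operatorname{col}(\sqrt{\theta_i}\,\tilde R_i^{-1/2}).
\end{aligned}
$$

In forward time, the filter bank and its weighted residuals satisfy $z_{t+1}=\mathbf Fz_t+\mathbf Ky_t$ and $h_t=\mathbf Dy_t-\mathbf Cz_t$. Let the rows of $\mathbf E$ form an orthonormal basis of $(\operatorname{ran}\mathbf D)^\perp$. Eliminating $y_t$ gives the equivalent description

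$$
z_{t+1}=A_0z_t+B_0h_t,\qquad 0=\mathbf E\mathbf Cz_t+\mathbf Eh_t,\tag{14}
$$

where $B_0=\mathbf K\mathbf D^+$ and $A_0=\mathbf F+B_0\mathbf C$.

Here $B_0\mathbf E^\top=0$ and $\mathbf E\mathbf E^\top=I$. Minimizing the energy of $h$ in (14) is thus a standard Kalman filtering problem in which all measurements are zero. The pair $(A_0,B_0)$ is stabilizable because $\mathbf F$ is stable.

Let $\varphi(z)$ be the infimum in (8), which is a positive semidefinite quadratic form on the reachable states. Let $\mathcal U$ be the undetectable subspace of $(A_0,\mathbf E\mathbf C)$. We claim that $\varphi$ vanishes on $\mathcal U$.

The pairs $(\mathbf F,\mathbf K)$ and $(A_0,B_0)$ have the same reachable subspace, and by stabilizability it contains $\mathcal U$. After reaching $u\in\mathcal U$, the bank can follow $A_0^tu$ with zero residuals. The stored energies then decay, so (8) gives $\varphi(A_0^tu)\to0$. All eigenvalues of $A_0$ on $\mathcal U$ have modulus at least one, and a linear image of such a trajectory can tend to zero only if it vanishes identically. Thus $\varphi(u)=0$.

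We may therefore pass to the quotient by $\mathcal U$, denoted by bars. The quotient system is stabilizable and detectable. Let $W$ be the stabilizing solution of its filter Riccati equation with weights $\bar B_0\bar B_0^\top$ and $I$, and let $\mathbf L$ be the corresponding gain. Set

$$
\mathbf A=\bar A_0-\mathbf L\,\overline{\mathbf E\mathbf C},\qquad \mathbf B=\bar B_0-\mathbf L\mathbf E .
$$

Then $\mathbf A$ is stable, $W=\mathbf AW\mathbf A^\top+\mathbf B\mathbf B^\top$, and

$$
\bar z_N=\sum_{j<N}\mathbf A^j\mathbf B\,h_{N-1-j}=:\Gamma h,\qquad \Gamma\Gamma^*=W,\tag{15}
$$

where $\Gamma$ acts on $\ell_2$ sequences ordered newest first.

The Riccati recursion started at zero increases to $W$ [4], and its ranges eventually equal $\operatorname{ran}W$. Hence $\varphi(z_N)=|\Gamma h|^2_{W^+}$, which is the squared norm of the projection of $h$ onto $\operatorname{ran}\Gamma^*$. This space is invariant under $\mathsf S^*$ and can take the place of $\mathcal K$ in Appendix A.2.

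The filter for model $i$ is therefore the reachable part of $(\mathbf A,\mathbf B_i)$, where $\mathbf B_i$ is the $i$th block column of $\mathbf B$, written in coordinates in which its reachability Gramian is the identity.

**Proof of Proposition 1.** If $\gamma^\star<\infty$, Theorem 1(b) with $\kappa=0$ gives an estimator that converges on every disturbance-free trajectory. Trajectories with identical outputs have identical estimates, so they converge to each other.

Conversely, assume the convergence property and put equal weights on two models $i$ and $j$. A trajectory in $\mathcal U$ with $h=0$ is a pair of disturbance-free trajectories with identical outputs. Their difference tends to zero and so, as above, vanishes identically.

Thus $\breve x_{N,i}-\breve x_{N,j}$ is a linear function of $\bar z_N$. By (15) its norm is at most $C\sqrt{c_{N,i}+c_{N,j}}$, with $C$ independent of $N$. Let $i$ be active, choose $j$ to minimize $c_{N,j}$, and use $\hat x_N=\breve x_{N,j}$. Since $c_{N,j}\le c_{N,i}\le|d|^2$, the error is at most $(\|P_i\|^{1/2}+\sqrt2\,C)|d|$. ∎

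## C Proof of Proposition 3

Identify $\mathbb R^2$ with $\mathbb C$. Put $\ell=(\log N)/12>1$, and define $a>1$ by $a^{2N}=\ell$. For $j=1,\dots,N$, let $F_j$ be multiplication by $\lambda_j=ae^{2\pi\mathrm ij/N}$, and let

$$
H_j=I,\qquad R_j=\sigma^2I,\qquad \sigma^2=(a^4-1)^{-1},\qquad Q_j=qI .
$$

We choose $q>0$ small after fixing $N$.

**The minimax level.** We have $P_j=pI$, where $p\to(a^2+1)^{-1}$ as $q\to0$. The Kalman predictor has transfer function

$$
G_j(z)=\frac{\lambda_j-\beta_j}{z-\beta_j},\qquad \beta_j=\frac{\lambda_j\sigma^2}{p+\sigma^2}\to\frac{\lambda_j}{a^2}.
$$

The squared norm $\|G_j\|_2^2$ of its complex impulse response is independent of $j$ and tends to $a^2-1$.

The filter $G_i+G_j-G_iG_j$ has output $\breve x_i+\sqrt{p+\sigma^2}\,G_j\nu_i$. By Cauchy–Schwarz, this output is at time $N$ within $g\sqrt{V_i(x,y)}$ of every $x$, where

$$
g^2=p+(p+\sigma^2)\|G_j\|_2^2\to1 .
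$$

By symmetry the same holds with $V_j$. If $i$ is active and $j$ minimizes $c_{N,j}$, then $|x_N-\breve x_{N,j}|\le2g|d|$. Hence $\gamma^\star\le3$ for small $q$.

**The Gaussian error.** First take the limiting law $q=0$, with a uniformly random model. Then $x_N=\sqrt\ell\,x_0$ and $y_t=\lambda_j^tx_0+v_t$. Given $x_0$, the $\chi^2$-divergence of the law of $y$ from that of pure noise is $N^{-2}\sum_{j,j'}e^{\tau_{jj'}}-1$, where

$$
\tau_{jj'}=\frac{|x_0|^2}{\sigma^2}\operatorname{Re}\sum_{t<N}(\lambda_j\bar\lambda_{j'})^t,\qquad
|\tau_{jj'}|\le\frac{|x_0|^2(a^4-1)\,\ell}{|a^2e^{2\pi\mathrm i(j-j')/N}-1|}.
$$

Let $|x_0|\le1$ and let $N$ be large. All pairs satisfy $|\tau_{jj'}|\le(a^2+1)\ell\le3\ell$. If the cyclic distance between $j$ and $j'$ is at least $\sqrt N$, the denominator is at least $4/\sqrt N$, so $\tau_{jj'}=O(\ell\log\ell/\sqrt N)$. The other pairs contribute at most $3N^{-1/2}e^{3\ell}=3N^{-1/4}$. The divergence, and hence the total variation distance, tends to zero uniformly over $|x_0|\le1$.

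On the event $\frac12\le|x_0|\le1$ we may thus replace $y$ by noise independent of $x_0$, changing probabilities by $o(1)$. No estimate is closer than $\sqrt\ell/2$ to both $\sqrt\ell\,x_0$ and $-\sqrt\ell\,x_0$. By symmetry, the error is at least $\sqrt\ell/2$ with probability at least

$$
\tfrac12\,\mathbb P\big(\tfrac12\le|x_0|\le1\big)-o(1)\ \longrightarrow\ \tfrac12(e^{-1/4}-e^{-1})>\tfrac15 .
$$

For fixed $N$ and $q\to0$, the law of $(x_0,y)$ converges in total variation, and $x_N-\sqrt\ell\,x_0\to0$ in probability. For small $q$, uniformly over estimators, the error is therefore at least $\sqrt\ell/3>\frac1{11}\sqrt{\log N}$ with probability at least $1/6$. Since this holds on average over the models, it holds for one of them. ∎

## D Lemmata

**Lemma 1.** *Let $d$ be sub-Gaussian, and let $T_1,\dots,T_L$ be matrices of norm at most one, where $T_l$ has $p_l$ rows. For $r\ge0$, with probability at least $1-e^{-r^2/2}$,*

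$$
|T_ld|\le\sqrt{p_l}+\sqrt{r^2+2\log L}\qquad\text{for all }l.
$$

*Proof.* Hsu, Kakade and Zhang [18] prove that, for sub-Gaussian $d$, $\Sigma=T^\top T$ and $t>0$,

$$
\mathbb P\Big(|Td|^2>\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}\Sigma^2}+2\|\Sigma\|t\Big)\le e^{-t}.
$$

For $T=T_l$ the threshold is at most $(\sqrt{p_l}+\sqrt{2t})^2$. Take $t=r^2/2+\log L$ and apply the union bound. ∎

**Lemma 2.** *Let $\mathcal R\subset(\mathbb R^m)^N$ be the cone of sequences that satisfy $h_{j+p}=\sum_{l<p}\alpha_lh_{j+l}$, for $0\le j<N-p$, with some $\alpha\in\mathbb R^p$. Put $D=p(m+1)$ and let $0<\delta\le1$. If $\mathcal R$ contains $L$ unit vectors with pairwise distances at least $\delta$, then*

$$
\log L\le D\big(2\log(4eN/\delta)+4\big).
$$

*Proof.* A uniformly random hyperplane through the origin separates two of the vectors with probability at least $\delta/\pi$. By the union bound, some collection of $q=D+\lceil2\pi\delta^{-1}\log L\rceil$ hyperplanes assigns distinct sign vectors, without zeros, to all $L$ of them.

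Each entry of $h$ is a polynomial of degree at most $N$ in the $D$ parameters $(\alpha,h_0,\dots,h_{p-1})$. Warren's theorem [19] states that $q\ge D$ real polynomials of degree at most $N$ in $D$ variables have at most $(4eNq/D)^D$ sign vectors without zeros. With $\Lambda=(\log L)/D$, this gives

$$
\Lambda\le\log(4eN/\delta)+\log(2+2\pi\Lambda)\le\log(4eN/\delta)+\Lambda/2+2 .
$$

Rearranging proves the lemma. ∎
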